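# Adding Material to a Neumann Problem in Dimension $N\ge 3$: Dilations of Rectifiable Sets Generate All Topological Semidifferentials

Claude

*Autonomous unpublished manuscript*

Delfour and Sturm proposed to regard the *topological derivative* as a semidifferential on a metric space of sets, computed along *dilations of rectifiable sets*. We ask whether these directions carry all the first order information.

We consider a smooth body governed by $k$ semilinear Neumann equations, to which an *arbitrary measurable set* of source-free conductor of small volume is added. In dimension $N\ge3$ we prove that every first order variation of the response is a limit of variations along dilations of polyhedra, with no additional volume. For $k$ given states, polyhedra of dimension $\min\{k,N-1\}$ suffice, and this dimension is optimal.

When the optimal states are non-degenerate, but not necessarily unique, it follows that the steepest rate of descent over all additions is the value of an explicit convex minimax problem. Under the same hypothesis, two results hold for all $N\ge2$. The semidifferential exists along every Ahlfors regular rectifiable set that meets the void and has no mass on the boundary of the body. For one state equation, the steepest rate is a supremum over pairs of boundary points.

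*Keywords:* Topological derivative, semidifferential, minimax, rectifiable set, Minkowski content, Neumann problem, ligament.

*2020 Mathematics Subject Classification:* 49Q12, 49Q10, 49K35, 49J45, 35B27.

## 1. Introduction

Sokołowski and Żochowski [19] defined the topological derivative in 1999 for the nucleation of a small ball. In 2017 Delfour and Sturm [13] placed it in a wider program. The objective is the minimax of a Lagrangian, the state and the adjoint state need not be unique, and the geometry is perturbed by dilating a rectifiable set of any dimension. Delfour [12] developed this point of view in 2018; see also [5, 14]. Any family of perturbations gives necessary conditions of optimality. It gives a complete first order theory only if no other perturbation does better, and [13] does not address this point.

When both the background and the inclusion have positive conductivity, Capdeboscq and Vogelius [10] showed in 2003 that an arbitrary inclusion of small volume acts through a measure and a polarization tensor. Their formula is local. The situation changes when material is added in a *void*. The unperturbed state is undetermined there, and a set of small volume can join distant parts of the body. The case of one thin ligament was analyzed by Nazarov and Sokołowski [16] in 2004 and by Nazarov, Slutskij and Sokołowski [15] in 2005. Dapogny [11] gave a formal treatment in which the void is replaced by a weak material.

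Two other lines of work are close to our question. Camar-Eddine and Seppecher [9] proved in 2002 that three-dimensional conductors of unbounded contrast approximate every Dirichlet form that vanishes on constants. Their theorem does not account for the amount of material. The vanishing mass problem of Bouchitté [7], solved by Babadjian, Iurlano and Rindler [4] and recently extended in [3, 17], does account for it. It concerns the compliance, for which it is enough to build a structure that is *at least as stiff* as a given one. A general objective requires the *same response*. For effective tensors of porous elastic composites, Bogdan [6] obtains the intermediate responses by softening optimal laminates. The boundary response of a conductor cannot be softened at will, because of the maximum principle.

In this paper we prove that, for additions of source-free conductor to a smooth body in dimension $N\ge3$, dilations of polyhedra approximate every first order response with the same volume. A thin set may carry many different potentials near one point, so we record its currents in the space of pairs (position, potential). We then rebuild these currents from flat pieces joined by wires of negligible cost. We do not treat the removal of material, for which volume is not an adequate parameter, since a crack has none. We also leave the approximation theorem open for $N=2$, where wires cannot cross.

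Several ingredients are borrowed. Lifting to the graph space is familiar from calibrations [1]. The trace inequality of section 4.2 is a localized form of the Hashin–Shtrikman bound in the version of Murat and Tartar [20]. The comparison of a trial potential with a trial current goes back to Prager and Synge [18]. Energies on lower dimensional sets and their homogenization are due to Bouchitté, Buttazzo and Seppecher [8] and to Zhikov [21].

## 2. Framework for the addition of material

### 2.1. Minimax formulation with non-unique states

Let $D\subset\mathbb R^N$, $N\ge2$, be a bounded convex open hold-all. Let $\Omega\ne\varnothing$ be an open set of class $C^\infty$ with $\overline\Omega\subset D$. The *void* $U=D\setminus\overline\Omega$ has finitely many components, which are Lipschitz domains with disjoint closures. The *control variable* is a measurable set $\omega\subset U$, of volume $|\omega|$. Put
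$$a(v,\varphi)=\int_\Omega\nabla v\cdot\nabla\varphi+v\varphi\,dx,\qquad b_\omega(v,\varphi)=\int_\omega\nabla v\cdot\nabla\varphi\,dx .$$
Let $S_\omega$ be the closure of $\{(\varphi|_\Omega,\nabla\varphi|_\omega):\varphi\in H^1(D)\}$ in $H^1(\Omega)\times L^2(\omega)^N$. The forms $a$ and $b_\omega$ extend to $S_\omega$, and their sum is its inner product.

Let $f:\overline\Omega\times\mathbb R^k\to\mathbb R^k$ and $j:\overline\Omega\times\mathbb R^k\to\mathbb R$ be of class $C^\infty$, with $f$, $f_u$, $f_{uu}$ and $j_{uu}$ bounded. A *state* is a solution $u\in S_\omega^k$ of
$$a(u^i,\varphi)+b_\omega(u^i,\varphi)=\int_\Omega f^i(x,u)\,\varphi\,dx,\qquad\forall\varphi\in H^1(D),\ 1\le i\le k. \tag{1}$$
States exist by Schauder's theorem. The infimum of $J(u)=\int_\Omega j(x,u)\,dx$ over the states is
$$g(\omega)\overset{\rm def}{=}\inf_{u\in S_\omega^k}\ \sup_{p\in S_\omega^k}\Big\{J(u)+\sum_i(a+b_\omega)(u^i,p^i)-\int_\Omega f(x,u)\cdot p\,dx\Big\}.$$
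For $\omega=\varnothing$, equation (1) reads $-\Delta u+u=f(x,u)$ with the homogeneous Neumann condition. Denote by $X$ the set of its solutions that minimize $J$.

**Hypothesis (H).** Each $u\in X$ is non-degenerate: the Neumann problem $-\Delta\varphi+\varphi=f_u(x,u)\varphi$ has only the zero solution.

This always holds when $f$ does not depend on $u$. Under (H), each $u\in X$ has a unique *adjoint state* $p=p_u$, defined by
$$-\Delta p+p-f_u(x,u)^\top p=-j_u(x,u)\ \text{ in }\Omega,\qquad \partial_\nu p=0\ \text{ on }\partial\Omega. \tag{2}$$
Both $u$ and $p$ are smooth on $\overline\Omega$. Their extensions to $U$ are arbitrary, so that states and adjoint states are never unique as functions on $D$.

### 2.2. Definitions and problem formulation

Let $\mathcal D=C^\infty(\partial\Omega)$. An element of $\mathcal D$ and a smooth extension of it to $\mathbb R^N$ are denoted by the same letter. For a symmetric bilinear form we write $q(u)=q(u,u)$.

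**Definition 2.1.** The *response* of $\omega$ is the form
$$q_\omega(u)\overset{\rm def}{=}\inf_{v\in H^1(D)}\ a(v,v)+b_\omega(u+v,u+v),\qquad u\in\mathcal D. \tag{3}$$
The *tangent set* $\mathcal T$ is the set of pointwise limits of $q_{\omega_n}/|\omega_n|$, over all sequences with $0<|\omega_n|\to0$.

Thus $q_\omega(u)=\|\pi_\omega(u)\|^2$, where $\pi_\omega(u)$ is the projection of $(0,\nabla u)$ on $S_\omega^\perp$. This does not depend on the extension, because $(0,\nabla u)\in S_\omega$ when $u=0$ on $\partial\Omega$. Taking $v=0$ gives $q_\omega(u)\le C|\omega|\,\|u\|_{C^1}^2$. The forms $q_\omega/|\omega|$ therefore lie in a compact metrizable space, and $\mathcal T$ is compact. It contains $0$, which is the response of a small ball in $U$.

Given $t_n=|\omega_n|\to0$, we call $v_n$ *correctors* of $u$ if they attain the infimum (3) for $\omega_n$ up to $o(t_n)$.

**Lemma 2.2.** *Correctors have the following properties.*

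(i) *$a(v_n,\varphi_n)+b_{\omega_n}(u+v_n,\varphi_n)=o(t_n)$ whenever $(a+b_{\omega_n})(\varphi_n,\varphi_n)=O(t_n)$.*

(ii) *$b_{\omega_n}(u+v_n,h)=q_{\omega_n}(u,h)+o(t_n)$ for every smooth $h$.*

(iii) *$\|v_n\|_{H^1(\Omega)}=O(\sqrt{t_n})$ and $\|v_n\|_{L^2(\Omega)}=o(\sqrt{t_n})$. The same holds for the first component $v_n^*$ of $\pi_{\omega_n}(u)$.*

**Proof.** By Pythagoras' theorem, $(v_n,\nabla(u+v_n))$ is within $o(\sqrt{t_n})$ of $\pi_{\omega_n}(u)$, whose norm is $O(\sqrt{t_n})$. This gives (i), (ii) and the $H^1$ bounds. For smooth $h$, orthogonality gives $a(v_n^*,h)=-q_{\omega_n}(u,h)=O(t_n)$. Hence $v_n^*/\sqrt{t_n}\to0$ weakly in $H^1(\Omega)$ and strongly in $L^2(\Omega)$. $\square$

**Theorem 2.3.** *Under* (H), *the set $X$ is finite and, as $|\omega|\to0$,*
$$g(\omega)=g(\varnothing)+\min_{u\in X}\sum_i q_\omega(u^i,p_u^i)+o(|\omega|).$$
*Along a sequence that generates $q\in\mathcal T$, the semidifferential of $g$ per unit volume is therefore*
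$$dg(q)=\min_{u\in X}\sum_i q(u^i,p_u^i). \tag{4}$$

**Proof.** (i) Let $R_\omega F\in S_\omega$ be the solution of the linear problem with source $F$, and let $\bar R_\omega F$ be its first component. The operators $\bar R_\omega:H^1(\Omega)'\to H^1(\Omega)$ have norm at most one. If $F$ is smooth and $u=\bar R_\varnothing F$, then
$$R_\omega F=(u,0)+\pi_\omega(u). \tag{5}$$
Hence $\bar R_\omega\to\bar R_\varnothing$ pointwise. Since $L^2(\Omega)$ embeds compactly in $H^1(\Omega)'$, the convergence holds in norm on $L^2(\Omega)$.

(ii) Fix $u\in X$ and put $B_\delta=\int_0^1f_u(x,u+s\delta)\,ds$. By (5), $u+\delta$ is the first component of a state if and only if
$$(I-\bar R_\omega B_\delta)\,\delta=v^*,$$
where $v^*$ is the first component of $\pi_\omega(u)$. For small $\|\delta\|_{L^2}$ and $|\omega|$, Sobolev's embedding shows that this operator is close in norm to $I-\bar R_\varnothing B_0$, which is invertible on $L^2$ by (H). Schauder's theorem gives a state in a fixed small ball about $u$. By Lemma 2.2, every state in this ball satisfies $\|\delta\|_{L^2}=o(|\omega|^{1/2})$.

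By (5), such a state $u_\omega$ differs from $(u,0)+\pi_\omega(u)$ by $O(\|\delta\|_{L^2})$. Test (2) with $\delta$, and the difference of the two state equations with $p$. This yields
$$J(u+\delta)-J(u)=\sum_i b_\omega(u_\omega^i,p^i)+O(\|\delta\|_{L^2}^2)=\sum_iq_\omega(u^i,p^i)+o(|\omega|).$$

(iii) The states are bounded in $H^1(\Omega)^k$, and their cluster points as $|\omega|\to0$ are unperturbed states. The set $X$ is non-empty, compact and discrete, hence finite. By (ii), $\limsup g(\omega)\le g(\varnothing)$. Almost optimal states therefore approach $X$, and (ii) applies to them. $\square$

The problem is thus to describe $\mathcal T$, which depends on neither $f$ nor $j$, and to compute the *steepest rate of descent*
$$|\partial g|\overset{\rm def}{=}\limsup_{|\omega|\to0}\frac{g(\varnothing)-g(\omega)}{|\omega|}=\max_{u\in X}\ \max_{q\in\mathcal T}\Big(-\sum_iq(u^i,p_u^i)\Big). \tag{6}$$

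### 2.3. Summary of the results

(i) Theorem 3.1 ($N\ge2$) shows that the dilations of an Ahlfors regular rectifiable set $E$, which meets $U$ and has no mass on $\partial\Omega$, generate a single element $q_E$ of $\mathcal T$.

(ii) Theorem 4.1 ($N\ge3$), the main result, shows that the forms $q_E$ are dense in $\mathcal T$.

(iii) Theorem 5.1 ($N\ge3$) represents every element of $\mathcal T$ by a measure on pairs of boundary points.

(iv) Theorems 5.2 ($N\ge3$) and 5.3 ($N\ge2$, $k=1$) compute $|\partial g|$ under (H).

## 3. Dilations of a rectifiable set

Let $1\le d\le N-1$. A compact set $E$ is *Ahlfors regular* if $\mathcal H^d(E\cap B(x,r))$ is comparable to $r^d$, uniformly for $x\in E$ and $0<r<1$. We write $E_r=\{x:\operatorname{dist}(x,E)<r\}$, and $\nabla_E$ for the tangential gradient. A $d$-plane and the orthogonal projection on it are both denoted by $\Pi$.

**Theorem 3.1.** *Let $N\ge2$. Let $E\subset D$ be compact, countably $\mathcal H^d$-rectifiable and Ahlfors regular, with $\mathcal H^d(E\cap\partial\Omega)=0$ and $E\cap U\neq\varnothing$. Put $\omega_r=E_r\cap U$. Then, for $u\in\mathcal D$,*
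$$\lim_{r\searrow0}\frac{q_{\omega_r}(u)}{|\omega_r|}=q_E(u)\overset{\rm def}{=}\inf_{\substack{w\in C^1(\mathbb R^N)\\ w=u\text{ on }\partial\Omega}}\frac1{\mathcal H^d(E\cap U)}\int_{E\cap U}|\nabla_Ew|^2\,d\mathcal H^d. \tag{7}$$

**Proof.** Let $\mu=\mathcal H^d|_{E\cap U}$. Let $\alpha$ be the volume of the unit ball of $\mathbb R^{N-d}$, and put $t=\alpha r^{N-d}$. The Minkowski content of $E$ equals $\mathcal H^d(E)$, and the lower Minkowski content of each compact subset is at least its measure [2, Thm. 2.104 and Prop. 2.101]. Hence $t^{-1}1_{\omega_r}dx\rightharpoonup\mu$.

Up to a set of arbitrarily small measure, $E\cap U$ is a finite union $K$ of disjoint compact sets $K_i$. Each $K_i$ lies in a $C^1$ graph of arbitrarily small slope over a plane $\Pi_i$.

(i) *Upper bound.* For admissible $w$ we have $\limsup q_{\omega_r}(u)/t\le\int|\nabla w|^2d\mu$. Let $P_i$ be the projection on the $i$-th graph along $\Pi_i^\perp$. Choose cut-off functions $\zeta_i$ with disjoint supports in $U$, equal to $1$ near $K_i$. Replace $w$ by
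$$w+\sum_i\zeta_i\,\delta\sin\big((w\circ P_i-w)/\delta\big).$$
On $K_i$ the new gradient is $\nabla(w\circ P_i)$, whose length is at most $(1+\varepsilon)|\nabla_Ew|$ almost everywhere if the slope is small. For small $\delta$, it is bounded elsewhere by a constant that depends only on $w$. This gives the upper bound in (7).

(ii) *Removal of the trace.* Take a sequence $r\to0$ that realizes the lower limit, and correctors $v_r$. Extend $v_r|_\Omega$ by reflection. By Lemma 2.2 (iii), the extension can be cut off at a distance $\delta_r\to0$ from $\Omega$ while its $H^1$ norm remains $O(\sqrt t)$. Subtract it from $v_r$. The result $z_r$ vanishes on $\Omega$, equals $v_r$ beyond the distance $\delta_r$, and satisfies $\int_{E_r}|\nabla z_r|^2\le Ct$.

Let $Y_r(x)^2$ be the mean of $|\nabla z_r|^2$ on $B(x,r)$. By Fubini's theorem and Ahlfors regularity, $Y_r$ is bounded in $L^2(\mu)$. We may assume that $Y_r\rightharpoonup Y$.

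(iii) *Averaging.* Fix $\varepsilon>0$. Let $\eta_\Pi$ be a smooth probability density supported in the unit ball, the product of a narrow bump along $\Pi$ and an almost uniform density on the unit ball of $\Pi^\perp$. We take all these kernels to be rotations of one another. They can be chosen so that, for every graph $\Sigma$ of sufficiently small slope over $\Pi$,
$$\int_\Sigma\eta_\Pi\Big(\frac{y-x}r\Big)d\mathcal H^d(x)\le(1+\varepsilon)\frac{r^d}{\alpha},\qquad\forall y,\ \forall r>0. \tag{8}$$
Choose $K$ accordingly. Let $\eta(x,\cdot)$ be a convex combination of these kernels that is smooth in $x$ and equals $\eta_{\Pi_i}$ near $K_i$. Put
$$\varphi_r(x)=\theta_r(x)\int z_r(x+ry)\,\eta(x,y)\,dy .$$
Here $\theta_r$ is smooth, vanishes within $r/4$ of $\Omega$, equals $1$ beyond $r/2$, and satisfies $|\nabla\theta_r|\le C/r$.

Where $\nabla\theta_r\ne0$, the function $z_r$ vanishes on a fixed fraction of $B(x,r)$. Also $\int\nabla_x\eta\,dy=0$. Poincaré's inequality then gives $|\nabla\varphi_r|\le C_\varepsilon Y_r$ on $E$ for small $r$, with $C_\varepsilon$ independent of $K$.

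Let $\xi$ be a weak cluster point of $\nabla(u+\varphi_r)$ in $L^2(\mu)$. Each $u+\varphi_r$ is admissible, so Mazur's lemma gives $\mu(U)\,q_E(u)\le\int|\xi|^2d\mu$. On $K_i$, the gradient of $u+\varphi_r$ is the $\eta_{\Pi_i}$-average of $\nabla(u+v_r)$, up to $O(r)$. The sets $(K_i)_r$ are disjoint subsets of $\omega_r$. Jensen's inequality and (8) yield
$$\int|\xi|^2d\mu\le(1+\varepsilon)\liminf\frac{q_{\omega_r}(u)}t+\int_{U\setminus K}(|\nabla u|+C_\varepsilon Y)^2d\mu .$$
Let $\mu(U\setminus K)\to0$, and then $\varepsilon\to0$. $\square$

**Remark 3.2.** Let $\mathcal X(u)$ be the closure in $L^2(\mu)$ of the tangential gradients of the extensions of $u$. Then (4) becomes
$$dg(q_E)=\min_{u\in X}\ \inf_{\xi\in\mathcal X(u)}\ \sup_{\eta\in\mathcal X(p_u)}\frac1{\mu(U)}\int\xi:\eta\,d\mu ,$$
since the supremum is infinite unless $\xi\perp\mathcal X(0)$. This has the form of the expression in [13, Thm. 4.1], with sets of states and adjoint states that are in general infinite dimensional.

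A *$d$-polyhedron* is a finite union $E\subset D$ of compact convex polytopes of dimension $d$, with $\mathcal H^{d-1}(E\cap\partial\Omega)<\infty$ and $E\cap U\ne\varnothing$. Theorem 3.1 applies to it. The next lemma shows that polyhedra imitate diffuse conductors.

**Lemma 3.3.** *Let $A=\sum_jm_j(x)\Pi_j$ be a finite sum, where the $\Pi_j$ have rank $d$. Assume that the $m_j\ge0$ are bounded with compact support in $D$, and that $\sum_j\int_Um_j\le1$. Then*
$$q_A(u)=\inf\Big\{\int_UA\nabla w\cdot\nabla w\,dx:\ w\in H^1(D),\ w=u\text{ on }\partial\Omega\Big\}$$
*is a limit of forms $q_E$ with $E$ a $d$-polyhedron.*

**Proof.** (i) *Reduction.* Choose an open convex polytope $D'\Subset D$ that contains $\overline\Omega$ and the supports. The identity matrix is a positive combination of coordinate projections of rank $d$, with total weight $N/d$. We have $q_{A+\delta1_{D'}I}\searrow q_A$ as $\delta\searrow0$. Moreover, $q_A$ is continuous under bounded almost everywhere convergence of coefficients that are uniformly elliptic on $D'$. We may therefore assume that $A=\sum_jm_j1_{Q_j}\Pi_j$, with constants $m_j$, open convex polytopes $Q_j\subset D'$ and rational planes $\Pi_j$.

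(ii) *Construction.* The set $\Pi_j+\mathbb Z^N$ has a finite measure $\rho_j$ per unit cell. Fix a large integer $n$. Let $\mathcal P_j$ be the union of $\lceil nm_j/\rho_j\rceil$ translates $\Pi_j+\eta y+\mathbb Z^N$, with generic vectors $y$ and a small $\eta>0$.

Call a *chain* a finite sequence of $d$-dimensional polytopes in which consecutive ones share a set of dimension at least $d-1$. Any two $d$-simplices are joined by a chain: exchange their vertices one at a time with those of a generic third simplex. Join each plane $\Pi_j+y$ to the face $[0,1]^d\times\{0\}$ in this way, and shrink these chains by the factor $\eta$.

Let $\mathcal B$ be the union of their integer translates and of the $d$-skeleton of the unit lattice. For small $\eta$, its measure per cell is bounded independently of $n$. Any two pieces of $\mathcal B\cup\mathcal P_j$ are joined by a chain in this set. For a mesh size $s$, put
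$$E^s=(s\mathcal B\cap\overline{D'})\cup\bigcup_j(s\mathcal P_j\cap\overline{Q_j}),\qquad\kappa=s^{N-d}/n .$$
After a generic translation of the lattice, $E^s$ is a $d$-polyhedron by Sard's theorem. As $s\to0$, the measure $\kappa\mathcal H^d|_{s\mathcal P_j}$ converges weakly to $m_j'\,dx$, with $m_j\le m_j'\le m_j+C/n$. The limit density for $s\mathcal B$ is at most $C/n$.

Put $e_s=\kappa\mathcal H^d(E^s\cap U)\,q_{E^s}$. For every smooth extension $w$ of $u$,
$$\limsup_{s\to0}e_s(u)\le\int_U(A+Cn^{-1}I)\nabla w\cdot\nabla w\,dx .$$

(iii) *Lower bound.* Let $w_s$ almost minimize $e_s(u)$, and redefine it as $u$ in $\Omega$. On each lattice cell, let $W_s$ be the mean of $w_s$ over the corresponding copy of the face $[0,1]^d\times\{0\}$. Apply the Poincaré and trace inequalities along chains, of which only finitely many are needed up to translation. They show that the difference quotients of $W_s$ are bounded in $L^2$, uniformly on compact subsets of $D'$. They also show that $w_s-W_s=O(s)$ in $L^2(\kappa\mathcal H^d|_{s\mathcal P_j})$ on compact subsets of $Q_j$.

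Along a subsequence, $W_s\to W$ in $L^2_{\rm loc}(D')$, where $W\in H^1(D')$ and $W=u$ in $\Omega$. For $\varphi\in C_c^\infty(Q_j\cap U;\Pi_j)$,
$$\kappa\int_{s\mathcal P_j}\varphi\cdot\nabla w_s=-\kappa\int_{s\mathcal P_j}w_s\operatorname{div}\varphi\ \longrightarrow\ m_j'\int\varphi\cdot\nabla W\,dx .$$
The families $\mathcal P_j$ overlap in null sets. It follows that $\liminf e_s(u)\ge\int_UA\nabla W\cdot\nabla W\ge q_A(u)$.

(iv) *Normalization.* Adding isolated $d$-cubes in $U\setminus E^s$ does not change $e_s$. We can thus arrange that $\kappa\mathcal H^d(E^s\cap U)=1+C/n$, with a larger $C$. Let $s\to0$, and then $n\to\infty$. $\square$

## 4. Arbitrary perturbations

### 4.1. Main theorem

**Theorem 4.1.** *Let $N\ge3$.*

(i) *The tangent set $\mathcal T$ is convex. It is the closure of the set of forms $q_E$, where $E$ is an $(N-1)$-polyhedron.*

(ii) *Let $q\in\mathcal T$, $u^1,\dots,u^k\in\mathcal D$ and $d=\min\{k,N-1\}$. There exist $d$-polyhedra $E^n$ such that*
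$$q_{E^n}(u^i,h)\to q(u^i,h),\qquad\forall h\in\mathcal D,\ 1\le i\le k .$$

The proof occupies the rest of this section. Sections 4.2 and 4.3 are valid for all $N\ge2$.

### 4.2. Lifting to the space of positions and potentials

Fix $u\in\mathcal D^k$. Write $z=(x,w)\in\mathbb R^N\times\mathbb R^k$, and let $\Gamma=\{(x,u(x)):x\in\partial\Omega\}$.

For a $k\times N$ matrix $G$ with rows $G^i$, put $\widehat G=(G,GG^\top)$. If a function $w(x)$ has gradient $G$ and $\Phi:\mathbb R^{N+k}\to\mathbb R^k$ is smooth, then
$$\nabla\Phi(x,w(x)):\widehat G=\sum_iG^i\cdot\nabla\big[\Phi^i(x,w(x))\big]. \tag{9}$$
Let $K_d$ be the closed convex hull of $\{\widehat G:\operatorname{rank}G\le d\}$. Its gauge $c_d(\tau)=\inf\{m>0:\tau\in mK_d\}$ is sublinear, lower semicontinuous and non-increasing in $d$. For $Q'\ge0$ and an $N\times N$ matrix $L\neq0$,
$$c_d(0,Q')=0,\qquad c_d(PL^\top,Q)\le\|L\|^2c_d(P,Q),\qquad c_1\le d\,c_d. \tag{10}$$
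For the first relation, note that $\varepsilon^2\widehat G\to(0,bb^\top)$ when $G=b\otimes e/\varepsilon$ and $|e|=1$. For the second, put $G'=GL^\top/\|L\|^2$; then $(GL^\top,GG^\top)=\|L\|^2\widehat{G'}+(0,Q')$ with $Q'\ge0$. For the third, split $G$ along an orthonormal basis of its row space.

For a matrix measure $T=(P,Q)$, put $c_d(T)=\int c_d(dT/d|T|)\,d|T|$. We call $T$ *balanced* if it has compact support in $\overline U\times\mathbb R^k$ and $\int\nabla\Phi:dT=0$ for every smooth $\Phi$ that vanishes on $\Gamma$.

**Lemma 4.2.** *Let $q\in\mathcal T$, $d=\min\{k,N-1\}$ and $M>\max_i\max_{\partial\Omega}|u^i|$. There is a measure $T=(P,Q)$ on $Z=\overline U\times[-M,M]^k$ such that $c_d(T)\le1$ and*
$$\int\nabla\Phi:dT=\sum_iq\big(u^i,\Phi^i(\cdot,u)\big)\qquad\text{for all smooth }\Phi. \tag{11}$$
*In particular, $T$ is balanced and $q(u^i,h)=\int\nabla h\cdot dP^i$.*

**Proof.** (i) *The measure.* Let $\omega_n$ generate $q$, with indicator $\chi_n$ and volume $t_n$. Extend $u$ with $\sup|u^i|<M$. Take correctors $v_n^i$, and put $w_n=u+v_n$.

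Truncating $w^i_n$ at $\pm M$ increases the energy (3) by at most $C\|v_n\|^2_{L^2(\Omega)}=o(t_n)$. So we may assume that $|w_n^i|\le M$. Put $F_n=\chi_n\nabla w_n+1_\Omega\nabla v_n$. Let $\mu_n$, $P_n$ and $Q_n$ be the images under $x\mapsto(x,w_n(x))$ of
$$t_n^{-1}\chi_n\,dx,\qquad t_n^{-1}\chi_nF_n\,dx,\qquad t_n^{-1}F_nF_n^\top dx .$$
Their masses are bounded. Along a subsequence they converge weakly to $\mu$, $P$ and $Q$. The measure $\mu$ has mass one, $\mu$ and $P$ are supported in $Z$, and
$$\begin{bmatrix}\mu I&P^\top\\P&Q\end{bmatrix}\ge0. \tag{12}$$

Apply Lemma 2.2 (i) to $v_n^i$ with $\varphi_n=\Phi^i(x,w_n)-\Phi^i(x,u)$. In $\Omega$ we have $\varphi_n=O(|v_n|)$ and
$$\nabla\varphi_n=\sum_l\partial_{w^l}\Phi^i(x,w_n)\nabla v_n^l+O(|v_n|).$$
Parts (ii) and (iii) of that lemma and (9) then give (11). The choice $\Phi=\varphi(x)(w-u(x))$ with $\varphi\in C_c^\infty(\Omega)$ gives $\int\varphi\,d\operatorname{tr}Q=0$. Hence $Q$ is also supported in $Z$.

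(ii) *A trace inequality.* Fix a smooth function $\varphi$ on $\mathbb R^{N+k}$ and an $N\times k$ matrix $B$. Put $\varphi_n=\varphi(x,w_n)$ and $\rho_n=\varphi_n\chi_n$. Let $\Psi_n$ be the gradient of the Newtonian potential of $\rho_n$, so that $\operatorname{div}\Psi_n=\rho_n$. By Plancherel's theorem, $\int|\nabla\Psi_n|^2=\int\rho_n^2$. Therefore
$$\int_{\mathbb R^N}|\rho_nI-\nabla\Psi_n|^2=(N-1)\int\rho_n^2 .$$
Completing the square gives
$$2\int\varphi_nBF_n:(\rho_nI-\nabla\Psi_n)-\int\varphi_n^2|BF_n|^2\le(N-1)\int\rho_n^2. \tag{13}$$

We have $\|\Psi_n\|_\infty\le Ct_n^{1/N}$. Since $\rho_n/\sqrt{t_n}\rightharpoonup0$ in $L^2$, compactness also gives $\|\Psi_n\|_{L^2(D)}=o(\sqrt{t_n})$. On $\Omega\cup\omega_n$ we have $|\nabla\varphi_n|\le C(1+|F_n|)$. Hence $\Psi_n\otimes\nabla\varphi_n$ is $o(\sqrt{t_n})$ in $L^2(\Omega\cup\omega_n)$.

Lemma 2.2 (i), with the test functions $\varphi_n\Psi_n^l$, now gives $\int\varphi_nF_n^i\cdot\nabla\Psi_n^l=o(t_n)$. Divide (13) by $t_n$ and pass to the limit. Since $\varphi$ is arbitrary,
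$$2\operatorname{tr}(BP)-\operatorname{tr}(BQB^\top)\le(N-1)\mu\qquad\text{for all }B. \tag{14}$$

(iii) *The cost.* Let $(m,P,Q)$ now denote the densities with respect to $\mu+|T|$ at a point where (12) and (14) hold. We claim that $c_d(P,Q)\le m$. After dividing by $m+\varepsilon$, it is enough to treat $m=1$.

Let $A=P^\top Q^+P$, where $Q^+$ is the pseudo-inverse. By (12), $\operatorname{Im}P\subset\operatorname{Im}Q$ and $0\le A\le I$. By (14) with $B=P^\top Q^+$, we have $\operatorname{tr}A\le N-1$. Since $\operatorname{rank}A\le k$, this gives $\operatorname{tr}A\le d$.

The polytope $\{0\le\lambda_l\le1,\ \sum\lambda_l\le d\}$ has integer vertices. Hence $A=\sum\theta_j\Pi_j$ is a convex combination of orthogonal projections of rank at most $d$. Put $G=PA^+$. Since $\ker A=\ker P$,
$$\sum_j\theta_j\,\widehat{G\Pi_j}=(P,\ PA^+P^\top).$$
With $R=(Q^+)^{1/2}P$, the matrix $R(R^\top R)^+R^\top$ is an orthogonal projection. Thus $PA^+P^\top\le Q$, and the claim follows from (10). $\square$

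### 4.3. Approximation by tiles and links

A *tile* is a closed $d$-cube $F\subset U$, parallel to a plane $\Pi_F$. It comes with a weight $m_F>0$ and an affine map $w_F:\mathbb R^N\to\mathbb R^k$ whose gradient $G_F$ has its rows in $\Pi_F$. Its *lift* is the graph of $w_F$ over $F$. We denote by $T_F$ the image of $m_F\widehat{G_F}\,\mathcal H^d|_F$ on this graph.

A *link* $e$ consists of an index $i_e\le k$, an intensity $I_e>0$, and two distinct points $z_e,z_e'$, each on a lifted tile or on $\Gamma$. The two points must lie over the closure of the same component of $U$.

**Lemma 4.3.** *Let $1\le d\le N-1$, and let $T=(P,Q)$ be balanced with $c_d(T)\le1$. Let $\varepsilon>0$, and let $\mathcal E$ be a finite set of smooth functions on $\mathbb R^N$. There exist finitely many disjoint tiles, $k\times N$ matrix measures $\gamma_F$ supported in $F$, and finitely many links, such that*
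$$\sum_Fm_F\mathcal H^d(F)\le1+\varepsilon,\qquad\Big|\sum_Fm_F\int_FG_F^i\cdot\nabla h-\int\nabla h\cdot dP^i\Big|\le\varepsilon\quad(h\in\mathcal E,\ i\le k), \tag{15}$$
$$\sum_F(1+|G_F|^2)\,|\gamma_F|(F)+\sum_eI_e|z_e'-z_e|\le\varepsilon, \tag{16}$$
*and, for every smooth $\Phi$ that vanishes on $\Gamma$,*
$$\sum_F\int_F\nabla[\Phi(x,w_F(x))]:(m_FG_F\,d\mathcal H^d+d\gamma_F)+\sum_eI_e\big(\Phi^{i_e}(z_e')-\Phi^{i_e}(z_e)\big)=0. \tag{17}$$
*If $d=1$, one can take $\gamma_F=0$.*

**Proof.** Define the *defect* of a measure $T'$ as the supremum of $\int\nabla\Phi:dT'$ over smooth $\Phi$ with $|\nabla\Phi|\le1$ and $\Phi=0$ on $\Gamma$. It is a seminorm, bounded by the total variation. We modify $T$ in several steps, within a fixed bounded set. In (i) and (ii), the increases of the cost and of the defect, and the changes of the integrals in (15), are as small as we please.

(i) *Detachment from the body.* Let $\zeta_\delta$ be smooth, equal to $0$ within $\delta$ of $\Gamma$ and to $1$ beyond $2\delta$, with $0\le\zeta_\delta\le1$ and $|\nabla\zeta_\delta|\le C/\delta$. Since $T$ is balanced,
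$$\int\zeta_\delta\nabla\Phi:dT=-\int\Phi\otimes\nabla\zeta_\delta:dT\qquad\text{for all smooth }\Phi .$$
Thus $\operatorname{div}(\zeta_\delta T)$ is a finite measure. The defect of $\zeta_\delta T$ is at most $C|T|(\{\delta\le\operatorname{dist}(\cdot,\Gamma)\le2\delta\})$, which tends to $0$. It follows that $T|_\Gamma$ is itself balanced. The rows of its density $\tau(z)$ with respect to $|T|$ are therefore tangent to $\Gamma$.

Fix a small $\delta$. For $z\in\Gamma$, let $\theta_z$ be a smooth radial probability density of radius $\rho$ on the affine tangent space to $\Gamma$ at $z$. The divergence of $\tau(z)\theta_z$ has mass $O(1/\rho)$ and lies within $O(\rho^2)$ of $\Gamma$. So the defect of $\tau(z)\theta_z$ is $O(\rho)$. Replace $T$ by
$$\zeta_\delta T+\int_\Gamma\tau(z)\,\theta_z\,d|T|(z).$$
This does not increase the cost, and the divergence has mass at most $C_\delta+C/\rho$.

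Let $V$ be a smooth vector field, equal to the outer normal on $\partial\Omega$ and to $x_0-x$ near $\partial D$, where $x_0\in D$. Put $\Theta=\mathrm{id}+\rho^{3/2}V$. Replace $(P,Q)$ by the image of $(P\,D\Theta^\top,Q)$ under $(x,w)\mapsto(\Theta(x),w)$. The divergence is transported by this map, so the defect changes by at most $C\rho^{3/2}(C_\delta+C/\rho)$. The cost is controlled by (10).

For small $\rho$, the support is now a compact subset of $U\times\mathbb R^k$. A fine mollification makes the measure absolutely continuous.

(ii) *Tiles.* Average the density over small cubes, and use Jensen's inequality and the definition of $K_d$. This approximates the density in $L^1$ by a finite sum of terms $m\widehat G\,1_R$, where $\operatorname{rank}G\le d$ and $\sum m|R|$ exceeds $1$ by an arbitrarily small amount.

After a further $L^1$ approximation, each $R$ is a parallelepiped: the sum of a lifted tile with gradient $G$ and a transversal cube. Then $m\widehat G\,1_R\,dz$ is an average of translates of some $T_F$. Since $\operatorname{div}T_F$ is a finite measure, a fine Riemann sum approximates this average with small defect.

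As $d<N$, generic nodes in these sums give tiles with pairwise distinct affine hulls in $\mathbb R^N$. Their intersections are closed and $\mathcal H^d$-null. Replace each tile by finitely many disjoint subcubes that avoid the other tiles and almost exhaust it. The change in total variation is small. We have obtained (15), with a defect $\beta$ that is arbitrarily small.

(iii) *Links.* The divergence of $m_FG_F\mathcal H^d|_F$ is a finite measure on the relative boundary of $F$. Cut this boundary into small pieces, and transport the measure on each piece to one of its points along segments in $F$. This defines $\gamma_F$, of arbitrarily small mass. For $d=1$ nothing needs to be done.

By (9), the first sum in (17) now equals $\sum_ar_a\cdot\Phi(z_a)$, for finitely many points $z_a$ of the lifted tiles. We may assume that it is at most $2\beta$ when $|\nabla\Phi|\le1$ and $\Phi=0$ on $\Gamma$.

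For each $i$, consider the cheapest flow along links that has outflow $r_a^i$ at $z_a$ and is free on $\Gamma$. By linear programming duality, its cost $\sum I_e|z_e'-z_e|$ is the maximum of $\sum r_a^i\phi(z_a)$. Here $\phi$ vanishes on $\Gamma$ and is $1$-Lipschitz over the closure of each component of $U$.

These closures are at positive distance from each other and $\phi$ is bounded. So $\phi$ has a $C$-Lipschitz extension to $\mathbb R^{N+k}$. By truncation and mollification, this extension is a uniform limit of smooth $C$-Lipschitz functions that vanish on $\Gamma$. The cost is therefore at most $2C\beta$. This gives (16) and (17). $\square$

### 4.4. Realization in the void

**Lemma 4.4.** *Let $N\ge3$ and $1\le d\le N-1$. Let $T=(P,Q)$ be balanced with $c_d(T)\le1$. There exist $d$-polyhedra $E^n$ such that $q_{E^n}(u^i,h)\to\int\nabla h\cdot dP^i$ for all $h\in\mathcal D$ and $i\le k$.*

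**Proof.** By the uniform $C^1$ bound and a diagonal argument, it is enough to treat a finite set $\mathcal E$ of functions $h$. Apply Lemma 4.3. The constants $C$ below do not depend on $\varepsilon$.

(i) *Wires.* For each link, join the projections of $z_e$ and $z'_e$ on $\mathbb R^N$ by a polygonal arc with interior in $U$. Its length $\ell_e$ can be chosen so that
$$|z_e'-z_e|\le\ell_e\le C|z_e'-z_e| .$$
Since $N\ge3$, generic corners make the arcs simple and pairwise disjoint, except at their ends, and the corners avoid the tiles.

If $d\le N-2$, the arcs meet the tiles only at their ends. If $d=N-1$, they may also cross them transversally at finitely many points. The measure $\lambda_0=\sum_F(m_F\mathcal H^d|_F+|\gamma_F|)$ has finite upper $(N-1)$-density $\mathcal H^{N-1}$-almost everywhere. For generic corners, therefore,
$$\lambda_0(B(x,\rho))=O(\rho^{2})\quad\text{at each crossing point }x. \tag{18}$$

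(ii) *A trial potential.* Choose a smooth map $w_0:\mathbb R^N\to\mathbb R^k$, equal to $u$ near $\overline\Omega$ and to $w_F$ near each $F$. At the corners of each arc, let it take the values given by linear interpolation in arc length between the two ends.

For a segment of an arc, let $l$ be the affine function of the axial coordinate that agrees with $w_0$ at both ends. Then $|\nabla l|\le1$. Add to $w_0$ the function $\zeta\psi\,(l-w_0)$, with the following smooth cut-offs.

The function $\zeta$ depends on the axial coordinate. It vanishes outside the segment and within $\rho$ of its ends, equals $1$ beyond $2\rho$ from the ends, and has gradient $O(1/\rho)$. The function $\psi$ is a logarithmic cut-off of the distance $r$ to the axis. It equals $1$ for $r<\delta^2$, vanishes for $r>\delta$, and satisfies $|\nabla\psi|\le C/(r|\log\delta|)$.

Fix $\rho$, and let $\delta\to0$. For small $\delta$, the modification avoids $\overline\Omega$ and the other segments. On its own segment, the new gradient is bounded independently of $\rho$ and $\delta$, and equals $\nabla l$ except within $2\rho$ of the ends. By (18) and transversality, the change of the gradient tends to $0$ in $L^2(\lambda_0)$. Let $w$ be the result of all these modifications, with $\rho$ and $\delta$ small.

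Prolong each arc that has an end on $\partial\Omega$ by a very short segment into $\Omega$. Let $\lambda$ be the sum of the measures $|\gamma_F|$ and of $I_e\mathcal H^1$ on the arcs. By (16),
$$\int(1+|\nabla w|^2)\,d\lambda+\sum_Fm_F\int_F|\nabla w-G_F|^2d\mathcal H^d\le C\varepsilon. \tag{19}$$

(iii) *A trial current.* Put
$$A_0=\sum_Fm_F\Pi_F\,\mathcal H^d|_F+\lambda I,\qquad\sigma_0=\sum_Fm_FG_F\,\mathcal H^d|_F+\sigma'.$$
Here $\sigma'$ is the sum of the $\gamma_F$ and of the currents $I_e$ along the arcs, placed in row $i_e$. Thus $|\sigma'|\le\lambda$. By (17), the divergence of $\sigma_0$ is supported in a finite subset of $\Omega$.

Let $A$ and $\sigma$ be the convolutions of $A_0$ and $\sigma_0$ with a fine mollifier. They have compact support in $D$, and $\operatorname{div}\sigma=0$ near $\overline U$. Since $\nabla w$ is continuous, (19) and the Cauchy–Schwarz inequality give
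$$\Big|\int_U(A\nabla w^i-\sigma^i)\cdot\nabla\varphi\Big|\le C\sqrt\varepsilon\,\Big(\int_UA\nabla\varphi\cdot\nabla\varphi\Big)^{1/2},\qquad\forall\varphi\in H^1(D).$$
Let $\varphi$ run through a minimizing sequence for $q_A(h)$. Then $\int_UA\nabla w^i\cdot\nabla\varphi\to q_A(u^i,h)$, while $\int_U\sigma^i\cdot\nabla\varphi=\int_U\sigma^i\cdot\nabla h$. With (15) we obtain
$$\Big|q_A(u^i,h)-\int\nabla h\cdot dP^i\Big|\le C\sqrt\varepsilon,\qquad h\in\mathcal E .$$
Finally, by (15) and (19), Lemma 3.3 applies to $A/(1+C\varepsilon)$. $\square$

**Proof of Theorem 4.1.** Part (ii) follows from Lemmas 4.2 and 4.4.

For (i), take a sequence $(u^i)$ in $\mathcal D$ that is dense for the $C^1$ norm. Apply (ii) to its first $k$ terms and let $k\to\infty$. A diagonal argument shows that each $q\in\mathcal T$ is a limit of forms $q_E$ with $E$ an $(N-1)$-polyhedron. Conversely, these forms belong to the closed set $\mathcal T$ by Theorem 3.1.

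If $q,q'\in\mathcal T$, a convex combination of their measures $T,T'$ is balanced and has cost at most one. The same argument then places the corresponding combination of $q$ and $q'$ in $\mathcal T$. $\square$

## 5. Applications and an example

For $x,y\in\partial\Omega$, let $\ell(x,y)\in[0,\infty]$ be their geodesic distance in $\overline U$. If $E$ is a simple polygonal arc from $x$ to $y$ with interior in $U$, then (7) gives $q_E(u)=(u(x)-u(y))^2/\mathcal H^1(E)^2$. Hence, for $N\ge2$ and $x\ne y$, the *ligament form*
$$q_{x,y}(u,h)=\frac{(u(x)-u(y))(h(x)-h(y))}{\ell(x,y)^2} \tag{20}$$
belongs to $\mathcal T$.

### 5.1. Structure of the semidifferential

Let $\mathcal K$ be the closure of the set of triples $(x,y,(x-y)/|x-y|)$ with $0<\ell(x,y)<\infty$. The quotient $\delta u=(u(x)-u(y))/|x-y|$ extends continuously to $\mathcal K$; on the diagonal it is a tangential derivative. The ratio $\varrho=\ell(x,y)/|x-y|$ also extends continuously, with the value $1$ on the diagonal.

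**Theorem 5.1.** *Let $N\ge3$. Every $q\in\mathcal T$ has the form*
$$q(u,h)=\int_{\mathcal K}\delta u\,\delta h\,d\pi, \tag{21}$$
*with a measure $\pi\ge0$ of mass at most $N-1$. Conversely,* (21) *belongs to $\mathcal T$ whenever $\pi\ge0$ and $\int\varrho^2d\pi\le1$. In particular, the cone generated by $\mathcal T$ consists exactly of the forms* (21) *with $\pi$ finite and non-negative.*

**Proof.** By (10), the measure of Lemma 4.2 satisfies $c_1(T/(N-1))\le1$. As in the proof of Theorem 4.1, $q/(N-1)$ is then a limit of forms $q_E$ with $E$ a finite graph.

Eliminate the interior nodes of $E$ one at a time by the star–mesh transformation. This gives $q_E(u)=\sum c_{xy}(u(x)-u(y))^2$, with $c_{xy}\ge0$, over pairs such that $\ell(x,y)<\infty$. Testing with the coordinate functions gives
$$\sum c_{xy}|x-y|^2=\sum_lq_E(x_l)\le1 .$$
The representation (21) follows by weak compactness of measures on $\mathcal K$. The converse follows from (20), because $\mathcal T$ is closed, convex and contains $0$. $\square$

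### 5.2. Steepest descent with several state equations

For $u\in X$, let $Z$ be as in Lemma 4.2. Let $Y(u)$ be the set of smooth maps $\Phi:\mathbb R^{N+k}\to\mathbb R^k$ such that $\Phi(x,u(x))=p_u(x)$ on $\partial\Omega$. These are extensions of the adjoint state that may depend on the value of the potential as well as on the position.

**Theorem 5.2.** *Let $N\ge3$ and $d=\min\{k,N-1\}$, and assume* (H). *Then*
$$|\partial g|=\sup_{E\ d\text{-polyhedron}}\big(-dg(q_E)\big)=\max_{u\in X}\ \inf_{\Phi\in Y(u)}\ \sup_{\substack{z\in Z\\ \operatorname{rank}G\le d}}\big(-\nabla_x\Phi(z):G-\nabla_w\Phi(z):GG^\top\big).$$

**Proof.** (i) The first equality follows from (6) and Theorem 4.1 (ii). Fix $u\in X$. Denote the last supremum by $\Lambda(\Phi)$; it is non-negative. By Lemma 4.2, for $q\in\mathcal T$ and $\Phi\in Y(u)$,
$$-\sum_iq(u^i,p^i)=-\int\nabla\Phi:dT\le\Lambda(\Phi).$$

(ii) Conversely, let $0<\lambda<\inf_{Y(u)}\Lambda$. Let $\mathcal O$ be the set of continuous matrix fields $\Xi$ on $Z$ such that $-\Xi(z):\tau\le\lambda$ for all $z\in Z$ and $\tau\in K_d$. This set is convex, contains $0$, and has the constant field $(0,I)$ in its interior. It is disjoint from the affine space $\{\nabla\Phi:\Phi\in Y(u)\}$. By the Hahn–Banach theorem, there are a measure $T\ne0$ on $Z$ and a number $\beta\ge0$ such that
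$$-\int\Xi:dT\le\beta\lambda\le-\int\nabla\Phi:dT,\qquad\forall\,\Xi\in\mathcal O,\ \forall\,\Phi\in Y(u).$$
The second inequality implies that $T$ is balanced. The first gives $c_d(T)\le\beta$, by the dual formula for a sublinear functional of measures.

On $K_d$ we have $Q\ge0$ and $|P|^2\le\operatorname{tr}Q$. If $\beta=0$, this forces $P=0$, and the test function $w-u(x)$ then gives $Q=0$, a contradiction. So we may normalize $\beta=1$. With $\Phi=p(x)$ we get $-\sum_i\int\nabla p^i\cdot dP^i\ge\lambda$. Lemma 4.4 now gives $\max_{q\in\mathcal T}(-\sum_iq(u^i,p^i))\ge\lambda$. $\square$

### 5.3. One state equation: a single ligament suffices

**Theorem 5.3.** *Let $N\ge2$ and $k=1$, and assume* (H). *Then*
$$|\partial g|=\max_{u\in X}\ \sup_{\substack{x,y\in\partial\Omega\\x\ne y}}\frac{\big[-(u(x)-u(y))\,(p_u(x)-p_u(y))\big]^+}{\ell(x,y)^2}. \tag{22}$$

**Proof.** Fix $u\in X$ and denote the supremum by $S$. By (6) and (20), it is enough to prove that $-q(u,p)\le S$ for every $q\in\mathcal T$.

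Apply Lemmas 4.2 and 4.3 with $d=1$ and $\mathcal E=\{p\}$, and discard the tiles with $G_F=0$. Each remaining tile is a segment that carries the flow $m_F|G_F|$ in the direction of $G_F$. By (17), the lifted tiles and the links form a finite flow that is conserved outside $\Gamma$. Decompose it into cycles and paths that meet $\Gamma$ exactly at their ends.

Consider a path of intensity $I$ from $(x,u(x))$ to $(y,u(y))$. Let $e$ be the total length of its links. Let $L$, $W$ and $V$ be the sums over its tiles of $\mathcal H^1(F)$, $|G_F|\mathcal H^1(F)$ and $\mathcal H^1(F)/|G_F|$. Summing over the paths, (15) and (16) give
$$-q(u,p)\le\sum I\,(p(x)-p(y))+C\varepsilon,\qquad\sum IV\le1+\varepsilon,\qquad\sum Ie\le\varepsilon .$$
For each path,
$$L^2\le VW,\qquad\ell(x,y)\le L+Ce,\qquad u(y)-u(x)\ge W-e .$$
Fix $0<\eta<1/2$. If $e<\eta\min\{L,W\}$, then
$$p(x)-p(y)\le\frac{S\,\ell(x,y)^2}{u(y)-u(x)}\le(S+C\eta)V .$$
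Otherwise $L\le\eta V+e/\eta^2$, and we use $p(x)-p(y)\le C(L+e)$. In both cases,
$$p(x)-p(y)\le(S+C\eta)V+Ce/\eta^2 .$$
Sum over the paths, let $\varepsilon\to0$, and then $\eta\to0$. $\square$

**Remark 5.4.** If material has the price $\lambda\ge0$ per unit volume, no addition is profitable to first order if and only if $|\partial g|\le\lambda$. For $k=1$ this is a test on pairs of boundary points. Letting $y\to x$ in (22) gives, for $N\ge3$,
$$|\partial g|\ge\tfrac12\big(|\nabla_{\partial\Omega}u|\,|\nabla_{\partial\Omega}p|-\nabla_{\partial\Omega}u\cdot\nabla_{\partial\Omega}p\big)(x).$$
A descent direction therefore exists as soon as the two tangential gradients are linearly independent at one point.

### 5.4. The dimension $\min\{k,N-1\}$ cannot be lowered

**Example 5.5.** Let $N\ge3$ and $d=\min\{k,N-1\}$. For $i\le d$, choose $u^i\in C^\infty(\overline\Omega)$ with $u^i=x_i$ and $\partial_\nu u^i=0$ on $\partial\Omega$. For $i>d$, let $u^i=0$. Take $f=-\Delta u+u$, which depends only on $x$, and the compliance $J(v)=\int_\Omega f\cdot v\,dx$. Then (H) holds, $X=\{u\}$, $p=-u$, and
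$$-dg(q)=\sum_{i\le d}q(x_i)\le d,\qquad\forall q\in\mathcal T .$$

Let $x^0$ maximize $x_N$ on $\partial\Omega$. Let $G$ have the rows $e_1,\dots,e_d,0,\dots,0$, which are tangent to $\partial\Omega$ at $x^0$. By (9), the measure $\widehat G\,\delta_{(x^0,u(x^0))}$ is balanced, and its cost is at most one. Lemma 4.4 gives $|\partial g|=d$.

On the other hand, let $E$ be as in Theorem 3.1, of dimension $d'<d$. Then $\sum_l|\nabla_Ex_l|^2=d'$ almost everywhere, so that $-dg(q_E)\le d'$. For each dimension from $2$ to $N-1$, there is thus a problem in which sets of that dimension descend faster than all such sets of lower dimension.

Finally, the mass of $\pi$ in (21) equals $\sum_lq(x_l)$. The case $d=N-1$ therefore shows that the bound $N-1$ in Theorem 5.1 is attained.
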